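# The Sample Size of Sequential Policy Generalization under Effect-Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Many interventions, for example in mobile health, consist of a long sequence of decisions with delayed effects. For a single decision, effect-invariance (e-invariance) allows a policy learned from a randomized trial to be transferred to unseen environments. Its sequential counterpart is a structural nested mean model whose effects are shared by the environments. We determine how large a trial must be under this model. With $H$ decisions, smallest randomization probability $p$ and covariate overlap constant $C$, where $2\le C\le e^{o(H)}$, the minimax number of participants is
$$\exp\Big\{(1+o(1))\sqrt{2H\log(1/p)\log(CH)}\Big\}.$$
E-invariance therefore removes the exponential curse of horizon, but it does not make the problem polynomial. The upper bound is attained by a new estimator that needs no model of the main effects or of the covariate dynamics. The lower bound is superpolynomial even for one perfectly balanced binary covariate, and it extends to every design fixed in advance. As a by-product, offline reinforcement learning from randomized trajectories has subexponential sample complexity under realizability and concentrability alone.

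## 1 Introduction

A policy is usually deployed on people other than those from whom it was learned. Invariance-based methods address this by assuming that some part of the data generating process is shared across environments (Peters et al., 2016; Rojas-Carulla et al., 2018). Saengkyongam et al. (2023) showed that, for a single decision, it suffices that the conditional treatment effect given a subset of the covariates is shared. The environment may act on the rest of the outcome mechanism in any way. They call this condition e-invariance.

Their motivating application is sequential. In the HeartSteps trial (Klasnja et al., 2019), participants were randomized up to five times a day for six weeks. A treatment given today can change tomorrow's covariates, and hence what later treatments can achieve. Saengkyongam et al. (2023) treat the decisions separately and leave temporal dependence open. The natural sequential condition is that the effect of each treatment, followed by optimal decisions, is invariant. This is the optimal structural nested mean model of Murphy (2003) and Robins (2004), with effects common to all environments.

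Under this condition, a randomized trial identifies an optimal policy. We ask how many participants the trial needs. Importance weighting needs a number exponential in the horizon $H$, and so can the usual recursive g-estimator.

The following structural causal model (SCM) shows where the difficulty lies. Fix step sizes $a_1\ge\dots\ge a_H>0$ and $\kappa\in[-1,1]$, let $U_1=\pm a_1/2$ with equal probability, and set
$$
\mathcal S(e):\quad
\begin{cases}
X_h:=\operatorname{sign}(U_h)\\
T_h\sim\operatorname{Bernoulli}(1/2)\\
U_{h+1}:=U_h-a_hX_h(1-T_h)\\
Y:=g_e(U_1,\epsilon_Y)+\kappa U_{H+1}-\sum_{h\ge2}a_h(1-T_h).
\end{cases}
\tag{1}
$$
Here $U_h$ is hidden. From time 2 onwards it is optimal to treat. The effect of the first treatment is then $\kappa a_1X_1$ in every environment, so the best first decision depends on the sign of $\kappa$. In the trial, however, random treatments push $U_h$ towards zero, and $\kappa$ leaves almost no trace in $Y$.

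There is a limit to this. If the step sizes shrink too quickly, $U_h$ cannot keep up with them, and $\kappa$ becomes visible again. We show that the best compromise in (1) is essentially the worst case among all e-invariant models with bounded overlap constant.

For a balanced binary covariate, the three notions of invariance discussed by Saengkyongam et al. (2023) lead to three different answers.

| Shared by the environments | Participants needed |
|---|---|
| Conditional mean outcomes (full invariance) | polynomial in $H$ |
| Treatment effects (e-invariance) | $\exp\{(1+o(1))\sqrt{2H\log(1/p)\log H}\}$ |
| Best treatments (argmax-invariance) | at least $p^{-(H-1)}/4$ |

The paper makes four contributions.

1. **The sample size.** Theorem 5 gives the minimax size of a trial for zero-shot generalization, including the constant in the exponent.
2. **An estimator that attains it.** Theorem 6 is a finite-sample guarantee for arbitrary classes of effect functions. It allows hidden variables, non-Markov dynamics and a different environment for every participant.
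3. **A lower bound for all non-adaptive designs.** Theorem 7 holds even if the covariate dynamics are known. It shows that uniform randomization is optimal to first order in the exponent.
4. **Consequences for existing methods.** Section 4 proves the other two rows of the table and shows that recursive g-estimation can have exponential variance. Section 5 shows that testing e-invariance requires the same sample size as learning.

### 1.1 Further Related Work

Invariant policies for a single decision were introduced by Saengkyongam et al. (2021). Recent work quantifies the benefit of invariance in bandits (Lazzaretto et al., 2026) and in domain adaptation (Kostin et al., 2026).

Structural nested models and g-estimation are due to Robins (1994, 2004) and Murphy (2003); Lewis and Syrgkanis (2021) give an orthogonal version. The finite-sample bounds for sequentially randomized trials of Kearns et al. (1999) and Murphy (2005) are exponential in the horizon. We are not aware of an earlier subexponential upper bound for structural nested models, or of matching bounds on their dependence on the horizon.

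In offline reinforcement learning, polynomial bounds are known under Bellman completeness (Chen and Jiang, 2019), under overlap of each transition kernel (Xie and Jiang, 2021), and under linearity of the value functions of all policies (Tkachuk et al., 2024). Wang et al. (2021) and Foster et al. (2022) prove lower bounds for data that need not consist of trajectories. The closest work is Jia et al. (2024), who show that realizability and concentrability do not allow policy evaluation from polynomially many trajectories. Their construction is Markov and uses a very large state space. Ours uses a hidden variable and a covariate with two or three values, concerns policy learning, and is matched by an upper bound. Online interaction (e.g., Dong et al., 2019; Weisz et al., 2023) is a different sampling model.

Our estimator builds on familiar ideas: importance weighting over part of a trajectory (Precup et al., 2000; Thomas and Brunskill, 2016; Hu and Wager, 2023), estimation by pairwise tests (Birgé, 2006) and penalized adversarial moments (Dikkala et al., 2020). The new ingredients are a comparison that prevents errors from propagating within a window, and a choice of window lengths that matches the lower bound.

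## 2 Sequential effect-invariance

### 2.1 Multi-environment sequential policy learning

**Setting 1.** Let $\mathcal E$ be a collection of environments and $\mathcal T$ a set of $k\ge2$ treatments with a baseline $t_0$. In environment $e$, a trajectory is generated as follows.

1. At each time $h=1,\dots,H$, hidden variables $U_h$ and covariates $X_h\in\mathcal X\subseteq\mathbb R^d$ are drawn from a distribution that may depend on $e$ and on the entire past.
2. A policy then selects $T_h\in\mathcal T$.
3. After time $H$, an outcome $Y\in[0,1]$ is drawn from a distribution that may depend on $e$ and on the entire trajectory.

Fix $S\subseteq\{1,\dots,d\}$. Write $Z_h:=X_h^S\in\mathcal Z$ and $\mathcal H_h:=(Z_1,T_1,\dots,T_{h-1},Z_h)$. The set $\Pi^S$ consists of the policies that draw $T_h\sim\pi_h(\cdot\mid\mathcal H_h)$ using fresh randomness.

The covariates may include summaries of the past, and $Y$ may be an average of intermediate rewards.

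**Notation.** Superscripts, as in $\mathbb P^{e,\pi}$ and $\mathbb E^{e,\pi}$, indicate the environment and the policy. We write $Q_h^{e,\pi}(\mathcal H_h,t)$ for the expected outcome given $\mathcal H_h$ when $t$ is selected at time $h$ and $\pi$ is followed afterwards. It does not depend on which policy in $\Pi^S$ produced $\mathcal H_h$. Almost sure statements refer to uniform randomization, which dominates every policy. All functions are measurable, and ties are broken by a fixed order on $\mathcal T$. The regret of a policy is
$$\operatorname{Reg}^e(\pi):=\sup_{\pi'\in\Pi^S}\mathbb E^{e,\pi'}[Y]-\mathbb E^{e,\pi}[Y].$$

### 2.2 Invariant delayed effects

**Definition 2 (Sequentially e-invariant sets).** The set $S$ is *sequentially e-invariant* w.r.t. $\mathcal E$ if there are functions $\tau_h:\mathcal Z\times\mathcal T\to\mathbb R$ such that, with $\pi_h^*(z):=\operatorname{argmax}_t\tau_h(z,t)$,
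$$\forall e,h,t:\quad Q_h^{e,\pi^*}(\mathcal H_h,t)-Q_h^{e,\pi^*}(\mathcal H_h,t_0)=\tau_h(Z_h,t)\quad\text{almost surely}.$$

For $H=1$, this is the definition of Saengkyongam et al. (2023).

Following Murphy (2003), we work with $A_h^*(z,t):=\max_{t'}\tau_h(z,t')-\tau_h(z,t)$. Since $Y\in[0,1]$, we may assume $A_h^*\le1$ everywhere. More generally, a *regret sequence* is a sequence $A=(A_h)_{h\le H}$ of functions $\mathcal Z\times\mathcal T\to[0,1]$ with $\min_tA_h(z,t)=0$ for all $z$. It defines a policy and an adjusted outcome,
$$\pi_h^A(z):=\operatorname{argmin}_tA_h(z,t),\qquad F_A:=Y+\sum_{h=1}^HA_h(Z_h,T_h).$$
The next statement is a version of Murphy's decomposition of the mean outcome.

**Proposition 3.** *Assume Setting 1. The set $S$ is sequentially e-invariant if and only if there are a regret sequence $A$ and a function $\nu:\mathcal E\to\mathbb R$ such that*
$$\forall e\in\mathcal E,\ \forall\pi\in\Pi^S:\quad\mathbb E^{e,\pi}[F_A]=\nu(e).\tag{2}$$
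*In that case one can take $A=A^*$, and $\operatorname{Reg}^e(\pi)=\sum_h\mathbb E^{e,\pi}[A_h^*(Z_h,T_h)]$.*

*Proof.* See Appendix A.1. ∎

Thus $\pi^*$ is optimal within $\Pi^S$ in every environment.

**Assumption 1.** The set $S$ is sequentially e-invariant w.r.t. $\mathcal E$.

**Example 4.** Assumption 1 holds in each of the following cases.

- *Additive SCMs.* The conditional mean of $Y$ is $g_e(V)-\sum_hA_h(Z_h,T_h)$, where $A$ is a regret sequence and $V$ collects variables that are unaffected by the treatments. The covariate dynamics are arbitrary and may depend on $e$. Model (1) has this form.
- *Markov decision processes.* There is a single environment, $Z_h$ is its state, and $Y$ is the total reward. Then $-A^*$ is the optimal advantage function.

## 3 Zero-shot policy generalization from a single trial

**Setting Zero-shot.** Assume Setting 1. We observe $n$ independent trajectories $(X_1,T_1,\dots,X_H,T_H,Y)$ from fixed environments $e_1,\dots,e_n\in\mathcal E$, which may all be different. Treatments follow a known policy $\mu\in\Pi^S$ with $\mu_h(t\mid\mathcal H_h)\ge p>0$. The learned policy is evaluated in a test environment $e^{\rm tst}\in\mathcal E$. We write $\bar{\mathbb P}^\pi:=n^{-1}\sum_i\mathbb P^{e_i,\pi}$.

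The trial must cover the covariate values that other policies can produce.

**Assumption 2 (Overlap).** There is $C\ge1$ such that, for all $h$ and all $\pi\in\Pi^S$, the marginal distributions of $Z_h$ satisfy
$$\bar{\mathbb P}^{\pi}_{Z_h}\le C\,\bar{\mathbb P}^{\mu}_{Z_h}\qquad\text{and}\qquad\mathbb P^{e^{\rm tst},\pi}_{Z_h}\le C\,\bar{\mathbb P}^{\mu}_{Z_h}.$$

In reinforcement learning this condition is called concentrability. Here it concerns only the current covariates in $S$, not the history or the hidden variables. If $\mathcal Z$ is finite and $\bar{\mathbb P}^\mu(Z_h=z)\ge1/C$ for all $h$ and $z$, it holds for every test environment.

We call $\mu$ a *micro-randomized trial* if the treatments are independent draws from a fixed distribution on $\mathcal T$ whose smallest probability is $p$. Define
$$\Lambda:=\sqrt{2H\log(1/p)\log(CH)}.\tag{3}$$
We consider two model classes.

- *Discrete:* $\mathcal Z$ is a fixed finite set with at least three elements.
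- *Linear:* $\mathcal Z=[-1,1]^s$ for a fixed $s\ge1$, and each $\tau_h(\cdot,t)$ is affine with coefficients in $[-1,1]$.

Let $n^*(\varepsilon)$ be the smallest $n$ for which some estimator $\hat\pi\in\Pi^S$ satisfies $\mathbb E[\operatorname{Reg}^{e^{\rm tst}}(\hat\pi)]\le\varepsilon$ in all instances of the class that obey Assumptions 1 and 2.

**Theorem 5 (Sample size).** *Fix a micro-randomized trial and $\varepsilon\in(0,1/256)$. Let $C=C_H\ge2$ satisfy $\log C=o(H)$. In both the discrete and the linear class, as $H\to\infty$,*
$$\log n^*(\varepsilon)=(1+o(1))\,\Lambda.$$

*Proof.* This follows from Theorems 6 and 7 below; see Appendix A.4. ∎

### 3.1 Estimation of $\pi^*$

By (2), the mean of $F_{A^*}$ is the same under all policies. A candidate $A$ is therefore refuted by any two policies under which the means of $F_A$ differ. We use policies that deviate from $\mu$ only on a window of consecutive times, so that their importance weights involve only that window.

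**Algorithm 1 (Windowed g-estimation).** The input is the training sample and a finite set $\mathcal A$ of regret sequences.

(i) For $A,A'\in\mathcal A$ and a window $\{h,\dots,h+L-1\}\subseteq\{1,\dots,H\}$, let
$$\Delta_j:=A_j-A'_j,\qquad\psi_j(z):=\max_t\Delta_j(z,t)-\min_t\Delta_j(z,t).$$
Define two policies that follow $\mu$ outside the window.

- $\rho^+$ selects $\operatorname{argmax}_t\Delta_h(Z_h,t)$ at time $h$ and follows $\pi^{A'}$ on the rest of the window.
- $\rho^-$ selects $\operatorname{argmin}_t\Delta_h(Z_h,t)$ at time $h$ and follows $\pi^{A}$ on the rest of the window.

Let $w^\pm:=\prod_{j=h}^{h+L-1}\mathbb 1\{T_j=\rho_j^\pm(Z_j)\}/\mu_j(T_j\mid\mathcal H_j)$.

(ii) Let $D(A,A',h,L)$ be the sample mean of
$$\psi_h(Z_h)(w^+-w^-)F_A-\tfrac14\psi_h(Z_h)^2.\tag{4}$$

(iii) Return $\hat A\in\operatorname{argmin}_A\max_{A',h,L}\,p^LD(A,A',h,L)$ and $\hat\pi:=\pi^{\hat A}$.

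The algorithm does not use $C$, the environment labels, or any data from the test environment.

**Theorem 6 (Generalizability).** *Assume Setting Zero-shot and Assumptions 1 and 2. Suppose that some $A^\circ\in\mathcal A$ satisfies $\sum_h\|A_h^\circ-A_h^*\|_\infty\le\zeta$. For $\delta\in(0,1)$, define*
$$r:=\log(300CH)+\log\log(300CH),\qquad\lambda:=\sqrt{2Hr\log(1/p)},$$
$$\varepsilon_n:=11H\sqrt{C/p}\;e^{\lambda/2}\bigg(\zeta+(H+1)\sqrt{\frac{\log(2H^2|\mathcal A|^2/\delta)}{n}}\bigg).$$
*With probability at least $1-\delta$, simultaneously for all test environments satisfying Assumption 2 and all $\pi\in\Pi^S$,*
$$\sum_{h=1}^H\mathbb E^{e^{\rm tst},\pi}\Big[\max_t|\hat A_h(Z_h,t)-A_h^*(Z_h,t)|\Big]\le\varepsilon_n.\tag{5}$$
*On the same event, $\operatorname{Reg}^{e^{\rm tst}}(\hat\pi)\le\varepsilon_n$.*

*Proof.* See Appendix A.2. ∎

The two policies are chosen so that all errors inside the window enter (4) with the same sign. They cannot mask the error at time $h$. Only errors after the window can do so. The proof splits the horizon into blocks. A block of length $L$ costs a factor $p^{-L}$ in variance and multiplies the squared error of later blocks by about $CL^2$. These costs are balanced by block lengths that decrease linearly, which gives (3).

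Infinite classes are handled by taking $\mathcal A$ to be a net. For fixed $p$ and $C$, any class whose metric entropy is polynomial in $H/\zeta$, such as a Hölder ball in fixed dimension, can be learned from $\exp\{O(\sqrt{H\log H})\}$ participants.

Theorem 6 also applies to offline reinforcement learning. In a Markov decision process, a finite class $\mathcal F$ of $[0,1]$-valued functions that contains the optimal action-value function induces a class $\mathcal A$ with $\zeta=0$. For fixed $p$ and $\log C=o(H)$, an $\varepsilon$-optimal policy can therefore be learned from
$$e^{(1+o(1))\Lambda}\,\varepsilon^{-2}\log(2|\mathcal F|/\delta)$$
trajectories, without any completeness assumption.

### 3.2 A matching lower bound

**Theorem 7 (Lower bound).** *Fix a micro-randomized trial and $\alpha\in(0,1)$. Let $C=C_H\ge2$ satisfy $\log C=o(H)$. For all sufficiently large $H$, all $n$ and every estimator $\hat\pi$, the following statements hold.*

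*(i) There is an environment $e$ with one covariate in $\{-1,0,1\}$ and affine effects such that Assumptions 1 and 2 hold for $\mathcal E=\{e\}$ and*
$$\mathbb E[\operatorname{Reg}^e(\hat\pi)]\ge\frac1{256}\min\bigg\{1,\sqrt{\frac{e^{(1-\alpha)\Lambda}}{n}}\bigg\}.\tag{6}$$
*If $C<6$, the covariate is uniform on $\{-1,1\}$ at every time in the trial.*

*(ii) Suppose instead that each participant follows an arbitrary policy in $\Pi^S$ that is fixed before the trial. Then (6) holds with $p=1/k$, for an environment of the same kind that satisfies Assumption 2 under uniform randomization.*

*Proof.* See Appendix A.3. ∎

The proof compares two environments that differ only in the sign of one parameter, as in (1). The bound remains true if the estimator knows the covariate dynamics and observes the hidden variables in the training sample.

## 4 Other invariance conditions and recursive g-estimation

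We first justify the remaining rows of the table in the introduction. Part (i) below is the standard argument for aggregated states and is included for comparison.

**Proposition 8.** *Consider a micro-randomized trial with $H\ge2$.*

*(i) Suppose that $\mathcal Z$ is finite, that $\bar{\mathbb P}^\mu(Z_h=z)\ge1/C$ for all $h$ and $z$, and that Assumption 1 holds with $Q_h^{e,\pi^*}(\mathcal H_h,t)=Q_h(Z_h,t)$ for functions $Q_h$ not depending on $e$. Then $O\big(H^4C\log(Hk|\mathcal Z|/\varepsilon)/(p\varepsilon^2)\big)$ participants suffice for expected regret $\varepsilon$.*

*(ii) Suppose only that the optimal treatment at each time is unique and does not depend on the environment or the history. If $n\le p^{-(H-1)}/4$, every estimator has worst-case expected regret at least $1/8$. This remains true if the effects are invariant on the ratio scale.*

*Proof.* See Appendix A.5. ∎

By part (ii), the subexponential rate relies on measuring effects on the additive scale.

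Next, consider the usual recursive g-estimator with saturated working models in $Z_h$, for $\mathcal T=\{0,1\}$. For $h=H,\dots,1$, it estimates $\tau_h(z,1)$ by the difference $\hat\tau_h(z)$ between the sample means of $Y+\sum_{j>h}\hat A_j(Z_j,T_j)$ in the cells $(Z_h,T_h)=(z,1)$ and $(z,0)$. Here $\hat A_j$ is computed from $\hat\tau_j$.

**Proposition 9.** *For every $H$, there is an environment with a balanced covariate in $\{-1,1\}$ that satisfies Assumptions 1 and 2 with $C=2$ and $p=1/2$, and in which $\hat\tau_1(1)$ or $\hat\tau_1(-1)$ has asymptotic variance at least $(3/2)^H/12$.*

*Proof.* See Appendix A.6. ∎

## 5 Extension: Testing e-invariance and other reference policies

Saengkyongam et al. (2023) select $S$ by testing. In the sequential setting, testing requires as many participants as learning.

**Corollary 10.** *Fix a micro-randomized trial with $n$ participants in each of two environments. Suppose that $Z_h$ is uniform on $\{-1,1\}$ in both and that Assumption 1 holds for each environment separately. Consider testing whether the two regret sequences are equal, against the alternative that they differ by at least $1/16$ in supremum norm. The smallest $n$ for which the two worst-case error probabilities can sum to at most $1/4$ is $e^{(1+o(1))\Lambda}$, with $C=2$.*

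*Proof.* See Appendix A.4. ∎

**Remark 11.** The original structural nested mean model (Robins, 1994) defines effects relative to a fixed deterministic policy $\pi^0$ instead of $\pi^*$. If these effects and $\pi_h^0$ depend only on $Z_h$ and are invariant, the proof of Proposition 3 gives (2) with functions $A_h$ that take values in $[-1,1]$ and vanish at $\pi_h^0(z)$. Halve $Y$ and $A$, and set $\pi^A:=\pi^0$ for all $A$. The proof of (5) then applies unchanged, since it uses only (2), the bounds $|F_A|\le H+1$ and $\psi_j\le2$, and the sign condition (7). The two environments in the proof of Theorem 7(i) also belong to this model, with $\pi^0$ always selecting the least likely treatment. Estimating these effects therefore has the same exponent.

## 6 Conclusion and future work

Sequential e-invariance allows a policy to be transferred from a single randomized trial to unseen environments at a cost that is subexponential but superpolynomial in the horizon. We have determined the leading term of the exponent and given an estimator that attains it.

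The results have limitations. Algorithm 1 searches a model class exhaustively, and we do not claim that it is computationally efficient. The $o(1)$ term decays slowly, so Theorem 5 describes growth in $H$ and should not be used as a sample size formula. The estimator also takes the set $S$ as given.

Theorem 7 does not cover designs that adapt to earlier participants. In the hard instances, a first trial would reveal which policy a second trial should run. Since digital interventions are often developed over two or three successive trials, it would be useful to know the exponent for each fixed number of trials.

## References

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 2006.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

N. Dikkala, G. Lewis, L. Mackey, and V. Syrgkanis. Minimax estimation of conditional moment models. *NeurIPS*, 2020.

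S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*, 2024.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

P. Klasnja et al. Efficacy of contextually tailored suggestions for physical activity: a micro-randomized optimization trial of HeartSteps. *Annals of Behavioral Medicine*, 2019.

J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.

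M. Lazzaretto, J. Peters, and N. Pfister. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.

G. Lewis and V. Syrgkanis. Double/debiased machine learning for dynamic treatment effects. *NeurIPS*, 2021.

S. A. Murphy. Optimal dynamic treatment regimes. *JRSS B*, 2003.

S. A. Murphy. A generalization error for Q-learning. *JMLR*, 2005.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.

D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

J. M. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics*, 1994.

J. M. Robins. Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*, 2004.

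M. Rojas-Carulla, B. Schölkopf, R. Turner, and J. Peters. Invariant models for causal transfer learning. *JMLR*, 2018.

S. Saengkyongam, N. Thams, J. Peters, and N. Pfister. Invariant policy learning: a causal perspective. arXiv:2106.00808, 2021.

S. Saengkyongam, N. Pfister, P. Klasnja, S. Murphy, and J. Peters. Effect-invariant mechanisms for policy generalization. arXiv:2306.10983, 2023.

P. Thomas and E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*, 2016.

V. Tkachuk, G. Weisz, and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. *NeurIPS*, 2024.

R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.

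T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A Proofs

Throughout, $q:=\log(1/p)$. Since $k\ge2$, we have $p\le1/2$ and $q\ge\log2$.

### A.1 Proof of Proposition 3

Suppose that $S$ is sequentially e-invariant. Let $\pi^{(h)}$ follow $\pi$ up to and including time $h$, and $\pi^*$ afterwards. Conditioning on $\mathcal H_h$ and $T_h$ gives
$$\mathbb E^{e,\pi^{(h-1)}}[Y]-\mathbb E^{e,\pi^{(h)}}[Y]=\mathbb E^{e,\pi}\big[Q_h^{e,\pi^*}(\mathcal H_h,\pi_h^*(Z_h))-Q_h^{e,\pi^*}(\mathcal H_h,T_h)\big]=\mathbb E^{e,\pi}[A_h^*(Z_h,T_h)].$$
Summing over $h$ yields (2) with $\nu(e)=\mathbb E^{e,\pi^*}[Y]$. Since $A^*\ge0$, the policy $\pi^*$ is optimal, and the formula for the regret follows.

Conversely, suppose (2) holds and set $\tau_h(z,t):=A_h(z,t_0)-A_h(z,t)$, so that $\pi^*=\pi^A$. Fix $h$, $t$ and an event $G$ determined by $\mathcal H_h$. Consider the policy that randomizes uniformly before time $h$, selects $t$ on $G$ and $t_0$ off $G$ at time $h$, and then follows $\pi^*$. Apply (2) to this policy and to its version with $G=\varnothing$, and subtract. The terms $A_j$ with $j<h$ cancel, and those with $j>h$ vanish. Hence
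$$\mathbb E^e\big[\mathbb 1_G\big(Q_h^{e,\pi^*}(\mathcal H_h,t)-Q_h^{e,\pi^*}(\mathcal H_h,t_0)-\tau_h(Z_h,t)\big)\big]=0.$$
As $G$ is arbitrary, the condition of Definition 2 holds. ∎

### A.2 Proof of Theorem 6

Write $\|\psi_j\|^2:=\bar{\mathbb E}^\mu[\psi_j(Z_j)^2]$, and set
$$K:=H+1,\qquad\iota:=\log(2H^2|\mathcal A|^2/\delta),\qquad\eta:=K\sqrt{\iota/n}.$$
For any $A,A'\in\mathcal A$, the definition of a regret sequence gives
$$\Delta_j(z,\pi_j^{A'}(z))\ge0\ge\Delta_j(z,\pi_j^A(z)).\tag{7}$$
Consequently, $|\Delta_j(z,t)|\le\psi_j(z)\le2$. We split the proof into five parts.

*Part 1: Concentration.* Fix $(A,A',h,L)$. Let $J:=\psi_h(Z_h)(w^+-w^-)F_A$, and let $\xi:=J-\psi_h(Z_h)^2/4$ be the variable in (4). The weight $w^\pm$ is the likelihood ratio of $\rho^\pm$ to $\mu$ in every environment, and $0\le w^\pm\le p^{-L}$. Since $\rho^\pm$ agrees with $\mu$ before time $h$, we have $\bar{\mathbb E}^\mu[\psi_h^2w^\pm]=\|\psi_h\|^2$. Using $(w^+-w^-)^2\le p^{-L}(w^++w^-)$, we obtain
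$$|\xi|\le3Kp^{-L},\qquad\bar{\mathbb E}^\mu[\xi^2]\le\big(4K^2p^{-L}+\tfrac12\big)\|\psi_h\|^2\le5K^2p^{-L}\|\psi_h\|^2.$$

Bernstein's inequality states that the average of $n$ independent variables, bounded in absolute value by $b$ and with average second moment at most $v$, deviates from its mean by at most $\sqrt{2v\iota/n}+4b\iota/(3n)$ with probability at least $1-2e^{-\iota}$. By a union bound, with probability at least $1-\delta$, for all $(A,A',h,L)$,
$$
\begin{aligned}
\Big|D(A,A',h,L)-\bar{\mathbb E}^\mu[J]+\tfrac14\|\psi_h\|^2\Big|
&\le\sqrt{10}\,p^{-L/2}\eta\|\psi_h\|+2p^{-L}\eta^2\\
&\le\tfrac18\|\psi_h\|^2+22p^{-L}\eta^2.
\end{aligned}\tag{8}
$$
We work on this event from now on.

*Part 2: The criterion is small at $A^\circ$.* For $G\subseteq\mathcal Z$, the policy that follows $\mu$ before time $h$, and from then on follows $\rho^+$ if $Z_h\in G$ and $\rho^-$ otherwise, belongs to $\Pi^S$. Applying (2) to this policy and to $\rho^-$ shows that $\mathbb 1_G(Z_h)F_{A^*}$ has the same mean under $\rho^+$ and $\rho^-$. The same then holds for $\psi_h(Z_h)F_{A^*}$. Since $|F_{A^\circ}-F_{A^*}|\le\zeta$, for every $(A,A',h,L)$,
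$$\big|\bar{\mathbb E}^\mu[\psi_h(w^+-w^-)F_{A^\circ}]\big|\le2\zeta\|\psi_h\|\le\tfrac18\|\psi_h\|^2+8\zeta^2.\tag{9}$$
Together with (8), this gives $p^LD(A^\circ,A',h,L)\le8\zeta^2+22\eta^2$ for all $A'$, $h$ and $L$. By the definition of $\hat A$,
$$\forall h,L:\quad D(\hat A,A^\circ,h,L)\le p^{-L}(8\zeta^2+22\eta^2).\tag{10}$$

*Part 3: A recursion that skips the window.* From now on, take $(A,A')=(\hat A,A^\circ)$ and write $x_j:=\|\psi_j\|$. Since $F_{\hat A}=F_{A^\circ}+\sum_j\Delta_j(Z_j,T_j)$, the mean $\bar{\mathbb E}^\mu[J]$ is the sum of the expectation in (9) and the terms
$$I_j:=\bar{\mathbb E}^{\rho^+}[\psi_h(Z_h)\Delta_j(Z_j,T_j)]-\bar{\mathbb E}^{\rho^-}[\psi_h(Z_h)\Delta_j(Z_j,T_j)].$$
There are four cases.

- For $j<h$, we have $I_j=0$, because $\mathcal H_h$ has the same distribution under both policies.
- For $j=h$, we have $I_h=x_h^2$, by the choice of the treatments at time $h$.
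- For $h<j<h+L$, we have $I_j\ge0$, by (7).
- For $j\ge h+L$, we have $|I_j|\le2\sqrt C\,x_hx_j$, by $|\Delta_j|\le\psi_j$, the Cauchy–Schwarz inequality and Assumption 2.

Combining these with (8) and (9) gives
$$D(\hat A,A^\circ,h,L)\ge\tfrac12x_h^2-2\sqrt C\,x_h\sum_{j\ge h+L}x_j-8\zeta^2-22p^{-L}\eta^2.$$
By (10), it follows that $x_h^2\le4\sqrt C\,x_h\sum_{j\ge h+L}x_j+p^{-L}(32\zeta^2+88\eta^2)$. Hence, for every window,
$$x_h\le10\,p^{-L/2}(\zeta+\eta)+4\sqrt C\sum_{j\ge h+L}x_j.\tag{11}$$

*Part 4: Solving the recursion.* Let $m:=\lceil\lambda/r\rceil$ and $L_i:=\lceil(\lambda-(i-1)r)/q\rceil$ for $1\le i\le m$. Then
$$\sum_{i=1}^mL_i\ge\frac1q\int_0^\infty(\lambda-ru)_+\,du=\frac{\lambda^2}{2qr}=H.$$
We can therefore partition $\{1,\dots,H\}$, from left to right, into at most $m$ blocks of lengths $\ell_i\le L_i$.

Since $q\ge\log2$ and $r\ge1$, we have $L_1\le2.7\sqrt{rH}$. With $y:=\log(300CH)$, we have $r=y+\log y\le2y$. Thus
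$$(1+4\sqrt CL_1)^2\le144\,CHr\le300\,CHy=e^r.$$

Let $R_i$ be the sum of the $x_j$ over block $i$ and all later blocks. For each $h$ in block $i$, apply (11) to the window that runs from $h$ to the end of that block. Summing over the block gives
$$R_i\le10\,\ell_i\,p^{-L_i/2}(\zeta+\eta)+e^{r/2}R_{i+1}.$$
By construction, $p^{-L_i}e^{(i-1)r}\le e^\lambda/p$. Iterating, we obtain
$$\sum_{h=1}^Hx_h=R_1\le10Hp^{-1/2}e^{\lambda/2}(\zeta+\eta).$$

*Part 5: Transfer to the test environment.* We have $\max_t|\hat A_h-A_h^*|\le\psi_h+\|A_h^\circ-A_h^*\|_\infty$. By Jensen's inequality and Assumption 2, $\mathbb E^{e^{\rm tst},\pi}[\psi_h(Z_h)]\le\sqrt C\,x_h$. The left side of (5) is therefore at most $\zeta+\sqrt CR_1\le\varepsilon_n$. Under $\hat\pi$, we have $\hat A_h(Z_h,T_h)=0$. The regret bound follows from (5) and Proposition 3. ∎

### A.3 Proof of Theorem 7

We use two versions of one construction. Version I, for $C<6$, has $\gamma:=1$. Version II, for $C\ge6$, has $\gamma:=3/C$. All statements below hold for sufficiently large $H$, uniformly in $n$.

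*Part 1: Blocks and step sizes.* In this proof, let $\lambda:=(1-\alpha/2)\Lambda$. Let $M$ and $M_1$ be the smallest integers with
$$M\ge\sqrt H/\log H,\qquad M_1\ge4\lambda$$
that are odd in version I and even in version II. Set $M_i:=M$ for $i\ge2$, and
$$r:=\log(M^2/\gamma)=(1+o(1))\log(CH),\qquad m:=\lceil\lambda/r\rceil.$$
Since $\log C=o(H)$, we have $\lambda=o(H)$ and $m\to\infty$. Moreover, $M_1\ge M$.

Define consecutive blocks $B_0,\dots,B_m$ with lengths
$$L_0:=1,\qquad L_1:=2M_1,\qquad L_i:=\lceil(\lambda-(i-1)r)/q\rceil\quad(2\le i\le m).$$
Their total length is at most
$$1+2M_1+m+\frac{\lambda^2}{2qr}=\big((1-\alpha/2)^2+o(1)\big)H\le H.$$
Extend $B_m$ so that it ends at time $H$.

Let $b_0:=1/16$ and $b_i:=b_{i-1}/M_i$, and put $a_h:=b_i$ for $h\in B_i$. Since $L_i\le M_1$ for $i\ge2$, and $m\ge3$,
$$\sum_{h\ge2}a_h\le b_0\Big(2+\frac1{M-1}+\frac H{M^3}\Big)\le\frac3{16}.\tag{12}$$

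*Part 2: The environments.* Fix $s\in\mathcal T^H$ and $\kappa\in[-1,1]$. Call time $h$ a *mismatch* if $T_h\ne s_h$, and write $N_h:=\mathbb 1\{T_h\ne s_h\}$. Each participant has a hidden cohort $I$ and an independent uniform sign $\sigma$, and starts at $U_1:=\sigma b_I/2$.

- In version I, $I=0$ and the participant is *active* at all times.
- In version II, $\mathbb P(I=i)=\gamma^i/4$ for $0\le i\le m$. A participant of cohort $i$ is active only during $B_i\cup B_{i+1}$, where $B_{m+1}:=\varnothing$. With the remaining probability, which is at least $1/2$, the participant is never active and $U_1:=0$.

The covariate is $Z_h:=\operatorname{sign}(U_h)$ when the participant is active, with $\operatorname{sign}(0)=0$, and $Z_h:=0$ otherwise. Set
$$U_{h+1}:=U_h-a_hZ_hN_h,\qquad Y\sim\operatorname{Bernoulli}\Big(\frac12+\kappa U_{H+1}-\sum_{h\ge2}a_hN_h\Big).$$
Denote this environment by $e_\kappa$.

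For $i\ge1$, say that $B_i$ *fails* if it contains fewer than $M_i/2$ mismatches. The hidden variable evolves as follows.

- *Version I.* Throughout $B_i$, $U_h$ is an odd multiple of $b_i/2$. A mismatch lowers $|U_h|$ by $b_i$, unless $|U_h|=b_i/2$, in which case it flips the sign. If $|U_h|=b_{i-1}/2$ at the start of $B_i$ and $B_i$ does not fail, then $|U_h|=b_i/2$ after $B_i$. Hence $|U_{H+1}|\le b_{i-1}/2$ if $B_i$ is the first block that fails, and $|U_{H+1}|=b_m/2$ if none does.
- *Version II.* In cohort $i$, $U_h$ stays in $\{\pm b_i/2\}$ during $B_i$. If $i<m$, it reaches zero after $M_{i+1}/2$ mismatches in $B_{i+1}$ and then stays there. Hence $|U_{H+1}|\le b_i/2$, and for $i<m$ we have $U_{H+1}=0$ unless $B_{i+1}$ fails.

In both versions, $|U_{H+1}|\le1/32$. By (12), the Bernoulli parameter lies in $[1/4,3/4]$.

*Part 3: The assumptions hold.* Define the regret sequence
$$A_1^\kappa(z,t):=b_0\big(\kappa z\,\mathbb 1\{t\ne s_1\}+(-\kappa z)_+\big),\qquad A_h^\kappa(z,t):=a_h(1+\kappa z)\mathbb 1\{t\ne s_h\}\quad(h\ge2).$$
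Since $U_{H+1}=U_1-\sum_ha_hZ_hN_h$, the conditional mean of $F_{A^\kappa}$ given all variables other than $Y$ is
$$\tfrac12+\kappa U_1+b_0(-\kappa Z_1)_+.$$
Its distribution does not depend on the policy. By Proposition 3, Assumption 1 holds. The effects $A_h^\kappa(z,t_0)-A_h^\kappa(z,t)$ are affine in $z$, with coefficients in $[-1,1]$.

In a micro-randomized trial, the treatments are independent of $(I,\sigma)$, and flipping $\sigma$ flips every $Z_h$. In version I, $Z_h$ is therefore uniform on $\{-1,1\}$, so Assumption 2 holds with constant 2.

In version II, let $h\in B_i$ and $z\in\{-1,1\}$. Cohort $i$ ensures that $\mathbb P^\mu(Z_h=z)\ge\gamma^i/8$. Only cohorts $i-1$ and $i$ are active, so under any policy $\mathbb P^\pi(Z_h=z)\le(\gamma^i+\gamma^{i-1})/4$. The ratio is at most $2+2C/3\le C$. Finally, $\mathbb P^\mu(Z_h=0)\ge1/2$. Thus Assumption 2 holds.

*Part 4: The trial carries little information.* For statement (i), let every $s_h$ be the treatment that has probability $p$. The $N_h$ are then independent, with $\mathbb P(N_h=0)=p$, and they are independent of $I$. By Part 2, in both versions,
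$$\mathbb E[U_{H+1}^2]\le\gamma^mb_m^2+\sum_{i=1}^m\gamma^{i-1}b_{i-1}^2\,\mathbb P(B_i\text{ fails}).$$
Since $p\le1/2$, Hoeffding's inequality gives $\mathbb P(B_1\text{ fails})\le e^{-L_1/8}\le e^{-\lambda}$. For $i\ge2$, a union bound over the positions of the mismatches gives
$$\mathbb P(B_i\text{ fails})\le\sum_{j<M}H^jp^{L_i-j}\le(H/p)^Me^{-\lambda+(i-1)r}.$$
Also, $\gamma^ib_i^2\le b_0^2e^{-ir}$ and $mr\ge\lambda$. Therefore
$$\mathbb E[U_{H+1}^2]\le b_0^2(m+1)(H/p)^Me^{-\lambda}\le b_0^2\,e^{-(1-\alpha)\Lambda},\tag{13}$$
because $\log\big((m+1)(H/p)^M\big)=O(\sqrt H)=o(\Lambda)$.

For statement (ii), draw $s$ uniformly from $\mathcal T^H$. For any one participant, $s_h$ is independent of $I$, $\sigma$, $s_1,\dots,s_{h-1}$ and $T_1,\dots,T_h$. The $N_h$ thus have the distribution above, with $p=1/k$. So (13) holds for each participant on average over $s$. Fix an $s$ for which it holds on average over the participants.

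*Part 5: Reduction to testing.* Let $\kappa:=\min\{1,(e^{(1-\alpha)\Lambda}/n)^{1/2}\}$. The environments $e_\kappa$ and $e_{-\kappa}$ differ only in the conditional distribution of $Y$. For Bernoulli parameters $u,v\in[1/4,3/4]$, the Kullback–Leibler divergence is at most $\frac{16}3(u-v)^2$. By (13), the divergence between the two samples, including their hidden variables, is at most
$$\tfrac{64}3\,n\kappa^2b_0^2\,e^{-(1-\alpha)\Lambda}\le\tfrac1{12}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

On the other hand, $A_1^\kappa(z,t)+A_1^{-\kappa}(z,t)=b_0\kappa|z|$ and $\mathbb P(Z_1\ne0)\ge1/4$. By Proposition 3, every policy satisfies
$$\operatorname{Reg}^{e_\kappa}(\pi)+\operatorname{Reg}^{e_{-\kappa}}(\pi)\ge\kappa/64.$$
Integrate this inequality at $\pi=\hat\pi$ against the minimum of the two sampling distributions, which has mass at least $1/2$. The two expected regrets sum to at least $\kappa/128$. One of them is therefore at least $\kappa/256$. ∎

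### A.4 Proofs of Theorem 5 and Corollary 10

The environments of Theorem 7 belong to both model classes. Since $\varepsilon<1/256$, (6) gives $n^*(\varepsilon)\ge e^{(1-\alpha)\Lambda}$ for each $\alpha\in(0,1)$ and all large $H$.

For the upper bound, apply Theorem 6 with $\delta=\varepsilon/2$ and $\zeta=\varepsilon/(44H\sqrt{C/p}\,e^{\lambda/2})$. In both classes, $A_h^*$ is a Lipschitz function of a fixed number of bounded parameters. There is therefore a suitable net with $\log|\mathcal A|=O(H\log(H/\zeta))=O(H^2)$. We obtain $\varepsilon_n\le\varepsilon/2$ for some $n\le H^{O(1)}Ce^\lambda$. Since the regret is at most 1, its expectation is then at most $\varepsilon$. Finally, $\lambda=(1+o(1))\Lambda$ and $\log(CH)=o(\Lambda)$. This proves Theorem 5.

For Corollary 10, run Algorithm 1 in each environment separately. By (5) with $\pi=\mu$, each estimate has error at most $2\varepsilon_n$ in supremum norm. With $e^{(1+o(1))\Lambda}$ participants, both errors are below $1/64$ with probability at least $7/8$. Reject if the estimates differ by more than $1/32$.

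For the lower bound, take the pair $(e_1,e_1)$ from version I, that is, $\kappa=1$ in both environments, as the null, and $(e_1,e_{-1})$ as the alternative. We have $\|A_1^1-A_1^{-1}\|_\infty=1/16$. If $n\le e^{(1-\alpha)\Lambda}$, Part 5 of Appendix A.3 shows that the error probabilities sum to at least $1/2$. ∎

### A.5 Proof of Proposition 8

(i) Let $\hat Q_h(z,t)$ be the sample mean of $\max_{t'}\hat Q_{h+1}(Z_{h+1},t')$, or of $Y$ if $h=H$, in the cell $(Z_h,T_h)=(z,t)$. Given which participants fall in this cell, the variables $\max_{t'}Q_{h+1}(Z_{h+1},t')$, or $Y$, are independent, lie in $[0,1]$ and have mean $Q_h(z,t)$.

For the stated $n$, the Chernoff and Hoeffding inequalities show that, with probability at least $1-\varepsilon/2$, every cell has at least $np/(2C)$ participants and every such average has error at most $\varepsilon/(4H^2)$. Then
$$\|\hat Q_h-Q_h\|_\infty\le\|\hat Q_{h+1}-Q_{h+1}\|_\infty+\varepsilon/(4H^2),$$
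so all these errors are at most $\varepsilon/(4H)$. The greedy policy satisfies $A_h^*(z,\hat\pi_h(z))\le\varepsilon/(2H)$, and Proposition 3 gives the claim.

(ii) Let the covariates be independent coin flips, and let $Y\sim\operatorname{Bernoulli}(\theta^{\sum_h\mathbb 1\{T_h\ne s_h\}})$ with $\theta:=p^{H-1}$. After every history, $s_h$ is the unique optimal treatment, and any other treatment multiplies the mean outcome by $\theta$.

Take two sequences $s$ that differ at time 1 and equal the least likely treatment afterwards. The two Bernoulli parameters differ by at most $\theta$ unless $T_h=s_h$ for all $h\ge2$. The two samples are thus within total variation distance $2np^{H-1}\le1/2$. The two regrets of any policy sum to at least $1-\theta\ge1/2$. The argument in Part 5 of Appendix A.3 gives the bound $1/8$. ∎

### A.6 Proof of Proposition 9

Let $\xi_{-2},\xi_{-1},\xi_0$ be hidden independent uniform signs, let $\tau:=1/(2H)$, and set
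$$Z_h:=\operatorname{sign}(\xi_{h-1}+\xi_{h-2}+\xi_{h-3}),\qquad\xi_h:=Z_h(2T_h-1),\qquad Y\sim\operatorname{Bernoulli}\Big(\tfrac14+\tau\sum_hT_h\Big).$$
Assumption 1 holds with $A_h^*(z,t)=\tau(1-t)$. In the trial, the $\xi_h$ are independent uniform signs, so $Z_h$ is balanced. For $j>h$, we have $\mathbb E[\xi_hZ_j]=\frac12\mathbb 1\{j\le h+3\}$.

Let $\epsilon:=Y-\frac14-\tau\sum_hT_h$. Let $\hat D_{h,z}[f]$ be the difference between the sample means of $f$ in the cells $(z,1)$ and $(z,0)$ at time $h$. If $\hat\tau_j>0$ for all $j>h$, then
$$\hat\tau_h(z)-\tau=\hat D_{h,z}\Big[\epsilon+\tau\sum_{j<h}T_j\Big]+\sum_{j>h}\hat D_{h,z}\big[(1-T_j)(\hat\tau_j(Z_j)-\tau)\big].\tag{14}$$
For fixed $H$, backward induction shows that $\hat\tau_h-\tau=O_P(n^{-1/2})$ and that the positivity condition holds with probability tending to one.

Write $\sqrt n(\hat\tau_h(z)-\tau)=v_h+zu_h$. Each cell has probability $1/4$, so $\frac12\sum_zz\hat D_{h,z}[f]\to2\mathbb E[\xi_hf]$ in probability for bounded $f$. Multiply (14) by $\sqrt n\,z/2$, sum over $z$, and linearize the first term. This gives
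$$u_h=G_h+\tfrac12(u_{h+1}+u_{h+2}+u_{h+3})+o_P(1),$$
where $u_j:=0$ for $j>H$. Here $G_h$ is $\sqrt n$ times the sample mean of $2\xi_h(\epsilon+\beta_h)$, with $\beta_h:=\tau\sum_{j<h}(T_j-\mathbb E[T_j\mid Z_h])$.

It follows that $u_1=\sum_hc_hG_h+o_P(1)$, where $c_h=0$ for $h\le0$, $c_1=1$, and $c_h=\frac12(c_{h-1}+c_{h-2}+c_{h-3})$ for $h\ge2$. Let $\omega:=\sqrt{3/2}$. We have $c_2=1/2$, $c_3=3/4$ and $\omega^{-1}+\omega^{-2}+\omega^{-3}>2$. By induction, $c_h\ge\omega^h/3$ for all $h\ge1$.

Given the covariates and treatments, $\epsilon$ has mean zero and variance at least $3/16$. The asymptotic variance of $u_1$ is therefore at least
$$\frac3{16}\,\mathbb E\Big[\Big(2\sum_hc_h\xi_h\Big)^2\Big]\ge\frac34c_H^2\ge\frac1{12}\Big(\frac32\Big)^H.$$
Since $u_1=\sqrt n(\hat\tau_1(1)-\hat\tau_1(-1))/2$, one of the two estimators has at least this asymptotic variance. ∎
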